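\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.4em}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\xbar}{\bar{x}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\dhat}{\widehat{\delta}}
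\newcommand{\estep}{\epsilon_{\mathrm{step}}}
\newcommand{\epure}{\epsilon_{\mathrm{pure}}}
\newcommand{\eoff}{\epsilon_{\mathrm{off}}}

\title{Pure and Dimension-Free Differential Privacy in Distributed Zeroth-Order Optimization: Oblique Sampling, Convergence, and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods are randomized by design, which raises the question of how much privacy they can offer to agents that broadcast their iterates. When adjacent objectives on $\R^d$ have gradients within relative distance $\chi$, the known guarantee covers only an idealized directional-derivative estimator, and its additive parameter $\delta$ exceeds $d\chi/2$ per round. We show that this guarantee fails for the corresponding finite-difference algorithm. We then introduce a two-point estimator that queries along one direction and updates along another, with a random gain and no additive noise or clipping. It retains the known regret and convergence rates, and it makes the finite-difference algorithm purely differentially private for continuously differentiable convex objectives. With a small difference step chosen independently of the objectives, any $\delta>0$ is attained with $\epsilon=O(\ln(1+\chi\sqrt{\min\{d,\ln(1/\delta)\}}))$ in the online setting and $\epsilon=O(\chi\sqrt{T\ln(1/\delta)}+T\chi^2)$ over $T$ offline rounds. For small $\delta$, the first bound is order-optimal among unbiased linear two-point estimators with the standard variance, and the second is optimal up to a factor $\sqrt{\ln(1/\delta)}$.
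\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize a sum of local objectives by alternating local descent with averaging over a network \cite{nedic}. If only function values are available, the descent direction can be estimated from evaluations at randomly chosen points \cite{flaxman,duchi,shamir}, and such estimators combine well with consensus iterations \cite{tang}. The exchanged states, however, carry information about the local objectives. Differential privacy \cite{dwork} limits this leakage. It is usually enforced by adding calibrated noise, either to the states \cite{huang} or, in zeroth-order methods, to a clipped function difference \cite{dpzero,dpzo}.

Several works have asked whether the sampling inside a zeroth-order estimator can replace the added noise. Gratton et al.~\cite{gratton} argued that it can, using a Gaussian approximation. Gupta et al.~\cite{gupta} proved that it cannot for unrestricted adjacent objectives, because the usual estimators vanish on the zero function. Wang and Tang~\cite{WT} then obtained a rigorous positive result for adjacent objectives whose gradients have relative discrepancy at most $\chi$. They draw the direction uniformly from the unit ball and let the smoothing radius tend to zero. For $\chi<2\tanh(\epsilon/d)$, one round of the resulting directional-derivative estimator is $(\epsilon,\delta_{\mathrm{step}})$-differentially private with
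\begin{equation}\label{eq:WT}
\delta_{\mathrm{step}}=\frac1\pi\arcsin\frac{\chi}{2\tanh(\epsilon/d)}+\frac{4\chi/\pi}{4-\chi^2}+\frac{d\chi}{2}\Big[1+\frac1\pi\ln\frac{2+\chi}{\chi}\Big].
\end{equation}
The same parameters hold for an online trajectory, while $T$ offline rounds cost at least $T\delta_{\mathrm{step}}$ \cite[Theorems~3--5]{WT}.

To our knowledge, this is the strongest existing guarantee in this model. It has three limitations. First, it does not apply to the algorithm that is actually run; the finite-difference case is posed as an open problem in \cite{WT}. Second, $\delta$ cannot be made small by increasing $\epsilon$. Third, the bound is vacuous once $d\chi\ge2$ online or $Td\chi\ge2$ offline. This paper removes all three limitations under the same assumption on adjacent objectives. Our contributions are the following.

\begin{itemize}
\item We show that the estimator has to be changed. The finite-difference algorithm of \cite{WT} admits no guarantee with $\delta<1$, and the order $d\chi$ in \eqref{eq:WT} is unavoidable for its limit form. We propose an \emph{oblique} two-point estimator that keeps the regret and convergence bounds of \cite{WT} up to absolute constants.

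\item We prove that the new finite-difference algorithm is purely differentially private ($\delta=0$) for every smoothing radius and difference step. For a sufficiently small step, we also obtain dimension-free guarantees at any prescribed $\delta>0$. The number of offline rounds with a nontrivial guarantee grows from $O(1/(d\chi))$ to order $1/\chi^2$. These results need no Lipschitz constant, smoothness constant, or lower bound on the gradient.

\item We prove lower bounds for all unbiased linear two-point estimators with second moment $O(d)$. For small $\delta$, they match our online guarantee in $\chi$, $d$ and $\delta$, and our offline guarantee in $\chi$ and $T$.
\end{itemize}

Several ingredients have precedents. The random base point comes from the double smoothing of Duchi et al.~\cite{duchi}. Multiplicative perturbations and private random step sizes appear in \cite{leny,poor}, and our random sign is a form of randomized response \cite{warner}. Distributions that tolerate both shifts and dilations are central to smooth sensitivity \cite{nissim,bun19}. The closest mechanism with added noise is the relative Gaussian mechanism of Hendrikx et al.~\cite{hendrikx}, which treats a more general relative sensitivity condition. It needs the gradient and its norm, and its R\'enyi bound contains a term of order $d\chi^2$ at every noise level. In our method, the query itself produces fluctuations at the scale of the unobserved gradient. The main technical work is to show that this remains effective for finite differences of arbitrary convex objectives.

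\paragraph*{Notation} Throughout, $d\ge2$ and $[N]=\{1,\dots,N\}$. We write $\norm{\cdot}$ for the Euclidean norm, $\Ball^d$ and $\Sphere^{d-1}$ for the closed unit ball and the unit sphere, and $\overline B(y,r)$ for a closed ball. Primes mark objects belonging to an adjacent instance, and dots denote derivatives in one variable. We abbreviate $\E[X\mathsf 1_A]$ as $\E[X;A]$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

We work in the model of \cite{WT}. There are $N$ agents on a connected graph, with a symmetric doubly stochastic weight matrix $P$ that is compatible with the graph and satisfies $\sigma\coloneqq\norm{P-\frac1N\mathbf 1\mathbf 1^\top}_2<1$. In round $t\in\{0,\dots,T-1\}$, agent $i$ holds a state $x_i(t)\in\R^d$ and may evaluate a private objective $f_{i,t}$. All objectives are convex, continuously differentiable, and fixed in advance. Let $\xbar(t)=\frac1N\sum_ix_i(t)$.

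\subsubsection{Online Setting} The objectives may vary with $t$. Given a minimizer $x^\star$ of $\sum_{i,t}f_{i,t}$, the regret of agent $j$ is $\mathcal R_T(j)=\sum_{i,t}[f_{i,t}(x_j(t))-f_{i,t}(x^\star)]$. Two instances are adjacent if they differ at a single index $(i_0,t_0)$.

\subsubsection{Offline Setting} Here $f_{i,t}=f_i$ for all $t$, and $x^\star$ minimizes $\sum_if_i$. Two instances are adjacent if they differ in the objective of a single agent $i_0$.

\subsubsection{Privacy Model} The adversary sees every broadcast state, that is, $\Pi_T=(x_i(t))_{i\in[N],\,0\le t\le T}$. It knows the initialization and all parameters, but not the agents' random samples or function values. We call two convex, continuously differentiable functions $f,f'$ \emph{$\chi$-close} if, at every point, their gradients $g,g'$ satisfy
\begin{equation}\label{eq:close}
2\norm{g-g'}\le\chi\norm{g+g'}.
\end{equation}

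\begin{assumption}\label{as:rel}
There is $\chi\in(0,1]$ such that the two differing objectives of any adjacent instances are $\chi$-close.
\end{assumption}

This is \cite[Assumption~4]{WT} with $\widetilde D_{\max}=\chi$. Restricting to $\chi\le1$ loses nothing in the comparison, since \eqref{eq:WT} exceeds one for $\chi\ge1$. Under \eqref{eq:close}, $g$ and $g'$ vanish together. When they are nonzero, put $n=g/\norm g$, $n'=g'/\norm{g'}$ and $\Gamma=(2+\chi)/(2-\chi)$. Then
\begin{equation}\label{eq:conseq}
\Gamma^{-1}\le\frac{\norm{g'}}{\norm g}\le\Gamma\le3,\qquad
\chi\le\ln\Gamma\le\frac{5\chi}4,\qquad
\norm{g-g'}\le2\chi\norm g,\qquad
\norm{n-n'}\le\chi.
\end{equation}
The first and third bounds follow from the triangle inequality. The last follows from
\[
\norm{g-g'}^2=(\norm g-\norm{g'})^2+\norm g\norm{g'}\norm{n-n'}^2\ge\tfrac14(\norm g+\norm{g'})^2\norm{n-n'}^2.
\]

\subsection{Preliminaries on Zeroth-Order Optimization}

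\begin{definition}\label{def:linear}
A \emph{linear two-point estimator} has the form $G_h(x)=[h(x+y_1)-h(x+y_2)]\,y_3$, where the joint law of the random vectors $y_1,y_2,y_3$ depends on neither $h$ nor $x$. It has \emph{variance factor} $\nu$ if, for every linear function $h=\inner g\cdot$,
\[
\E[G_h(x)]=g,\qquad \E\norm{G_h(x)}^2\le\nu d\norm g^2 .
\]
\end{definition}

Such an estimator involves no additive noise or clipping, and it vanishes on constant functions. The sphere-uniform and Gaussian estimators belong to this class with $\nu\le2$. So does the ball-uniform estimator of \cite{WT},
\begin{equation}\label{eq:ball}
(d+2)\,\frac{h(x+\beta u)-h(x-\beta u)}{2\beta}\,u,\qquad u\sim\Unif(\Ball^d).
\end{equation}

We record two standard facts. First, $\mathrm{vol}(\Ball^{d-1})/\mathrm{vol}(\Ball^d)\le\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$. Hence, if $w\sim\Unif(\Ball^d)$ and a Borel set $A$ meets every chord of $\Ball^d$ parallel to a fixed direction in length at most $s$, Fubini's theorem gives
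\begin{equation}\label{eq:line}
\Prob(w\in A)\le s\sqrt d/2.
\end{equation}
This applies to slabs of width $s$. It also bounds the total variation distance between $w$ and $w+y$ by $\norm y\sqrt d/2$.

Second, let $W$ denote $\sqrt d$ times one coordinate of a uniform point on $\Sphere^{d-1}$. Then $W$ is symmetric, $|W|\le\sqrt d$, and
\begin{equation}\label{eq:W}
\E[W^{2j}]=\frac{(2j-1)!!\;d^j}{d(d+2)\cdots(d+2j-2)}\le(2j-1)!!,\qquad \Prob(|W|>r)\le2e^{-r^2/2}.
\end{equation}

\subsection{Preliminaries on Differential Privacy}\label{sec:dp}

\begin{definition}
Two laws $\mathsf P,\mathsf P'$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $\mathsf P(A)\le e^\epsilon\mathsf P'(A)+\delta$ and $\mathsf P'(A)\le e^\epsilon\mathsf P(A)+\delta$ for all measurable $A$. The trajectory $\Pi_T$ is \emph{$(\epsilon,\delta)$-differentially private} if its laws under any two adjacent instances are $(\epsilon,\delta)$-indistinguishable.
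\end{definition}

We use the same term for random variables with these laws. Indistinguishability is preserved by randomized post-processing and by mixing over a common latent variable, and pure guarantees add under adaptive composition \cite{dwork}. If each of the two laws is changed by at most $\gamma$ in total variation, then $\delta$ increases by at most $(1+e^\epsilon)\gamma$.

\section{Oblique Zeroth-Order Distributed Algorithm}

\subsection{Design of the Random Directions}

Our design responds to three obstructions, which are proved in Appendix~\ref{app:design}. The first adapts the zero-versus-nonzero argument of \cite{gupta} to $\chi$-close objectives.

\begin{proposition}\label{prop:obs}
Fix $\chi\in(0,1]$ and any $\epsilon\ge0$.
\begin{enumerate}
\item There are $\chi$-close $f,f'$ such that, for every $\beta>0$, the laws of \eqref{eq:ball} at $x=0$ are mutually singular. The two functions can be taken Lipschitz, or strongly convex and smooth.
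\item Let $u$ have any law with $\Prob(u=0)=0$. If $\inner ug u$ and $\inner u{g'}u$ are $(\epsilon,\delta)$-indistinguishable for all pairs satisfying \eqref{eq:close}, then $\delta\ge\frac2\pi\arctan\frac\chi2$.
\item If $u\sim\Unif(\Ball^d)$ in \textup{(ii)}, then also $\delta\ge1-e^{-d\chi/2}$.
\end{enumerate}
\end{proposition}

Part (i) does not contradict \cite{WT}, whose privacy theorems concern only the limit form. Its cause is that a central difference at a public point tests whether the objective is symmetric about that point. We therefore take the difference at a hidden base point. Part (ii) arises because $\inner ug u$ always lies in the half-space $\{y:\inner yg\ge0\}$. We therefore separate the query direction from the update direction. Part (iii) arises because $\norm u^2$, which acts as a random gain on the sphere-uniform estimator, fluctuates only by $O(1/d)$. We therefore use a gain with fluctuations of constant size.

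Specifically, draw independently
\begin{itemize}
\item $w,\xi\sim\Unif(\Ball^d)$ and $v\sim\Unif(\Sphere^{d-1})$;
\item $\varrho\in(0,1]$ with density $4r^3$;
\item a sign $\varsigma\in\{\pm1\}$ with $\Prob(\varsigma=1)=7/8$, and a real variable $Z$ with density
\[
k(t)=\tfrac45e^{-4t}\quad(t\ge0),\qquad k(t)=\tfrac45(1-t)^{-2}\quad(t<0).
\]
\end{itemize}
The \emph{gain} is $S=c_0\varsigma e^Z$, where $c_0=4/(3\E[e^Z])$, so that $\E[S]=1$. Given a smoothing radius $\beta>0$ and a relative difference step $\lambda>0$, the \emph{oblique estimator} is
\begin{equation}\label{eq:est}
G_h(x)=\frac{dS}{\varrho}\,D_h\,v,\qquad
D_h=\frac{h(z+\lambda\beta u)-h(z)}{\lambda\beta},\qquad
z=x+\beta w,\qquad u=\varrho v+2\xi .
\end{equation}
It is a linear two-point estimator with $\norm u\le3$, and the laws of its samples do not depend on $\chi$. As $\beta\downarrow0$, it converges to the limit form
\begin{equation}\label{eq:lim}
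Y_g=\frac{dS}{\varrho}\inner gu\,v,\qquad g=\grad h(x).
\end{equation}
The update reveals the line spanned by $v$, but not $\xi$. The hidden term $\inner g\xi$ has the same order of magnitude as the useful term $\inner gv$ and masks the direction of $g$. The gain masks its length.

The following lemma, also proved in Appendix~\ref{app:design}, shows that these changes cost only a constant factor in the second moment.

\begin{lemma}\label{lem:est}
Let $h$ be continuously differentiable, $0<\lambda\le d^{-3/2}/27$, and $\bar d=50d$. With an independent $\widetilde w\sim\Unif(\Ball^d)$, define $h^\beta(x)=\E[h(x+\beta(w+2\lambda\xi+\lambda\varrho\widetilde w))]$.
\begin{enumerate}
\item $\E[G_h(x)]=\grad h^\beta(x)$.
\item Convexity of $h$ implies convexity of $h^\beta$.
\item If $h$ is $L_0$-Lipschitz, then so is $h^\beta$, and $|h^\beta-h|\le\beta L_0$ and $\E\norm{G_h(x)}^2\le\bar dL_0^2$.
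\item If $\grad h$ is $L_1$-Lipschitz, then so is $\grad h^\beta$, and $\norm{\grad h^\beta-\grad h}\le\beta L_1$ and $\E\norm{G_h(x)}^2\le2\bar d\,(\norm{\grad h(x)}^2+\beta^2L_1^2)$.
\end{enumerate}
\end{lemma}

\subsection{The Algorithm}

\noindent\textbf{Algorithm 1.} The inputs are the initial states, positive schedules $\{\eta_t\}$ and $\{\beta_t\}$, and the step $\lambda$. In each round $t$, every agent $i$ draws fresh private samples and computes $g_i(t)=G_{f_{i,t}}(x_i(t))$ from \eqref{eq:est} with $\beta=\beta_t$. It then broadcasts
\begin{equation}\label{eq:alg}
x_i(t+1)=\sum_{j=1}^NP_{ij}x_j(t)-\eta_t\,g_i(t).
\end{equation}

Only the estimator differs from the algorithm of \cite{WT}. Each agent still makes two function evaluations and one broadcast per round.

\section{Regret and Convergence Guarantees}

\begin{theorem}\label{thm:conv}
Run Algorithm~1 from a common initial state with $0<\lambda\le d^{-3/2}/27$, and let $\bar d=50d$.
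\begin{enumerate}
\item In the online setting, let the objectives be $L_0$-Lipschitz, $\eta_t=\eta$, and $\norm{\xbar(0)-x^\star}\le R$. Then, for every $j\in[N]$,
\[
\E[\mathcal R_T(j)]\le N\eta TL_0^2\Big(\frac{N+\bar d+4}{2N}+\frac{3(\ln N+3)}{1-\sigma}+\frac{3\sqrt{\bar d+4}}{\sqrt{1-\sigma^2}}\Big)+\frac{NR^2}{2\eta}+2NL_0\sum_{t=0}^{T-1}\beta_t.
\]
\item In the offline setting, let each $f_i$ be $\mu$-strongly convex and $L_1$-smooth, and put $\mathcal H_f=\frac1N\sum_i(f_i(x^\star)-\min f_i)$. Take $\eta_t=8/(\mu(t+b))$ and $\beta_t\le\beta_{\mathrm{off}}/(t+b)$, where $\beta_{\mathrm{off}}>0$ and $b\ge256(\bar d+1)L_1^2/(\mu^2(1-\sigma^2))$. Then
\[
\E\norm{\xbar(t)-x^\star}^2\le\frac{512(\bar d+1)L_1\mathcal H_f}{3\mu^2N(t+b)}+O(t^{-2}),\qquad
\frac1N\sum_i\E\norm{x_i(t)-\xbar(t)}^2=O(t^{-2}),
\]
with implied constants independent of $t$ and $\lambda$.
\end{enumerate}
\end{theorem}

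\begin{proof}
Wang and Tang derive these bounds for the recursion \eqref{eq:alg}, with $d$ in place of $\bar d$ \cite[Theorems~1 and~2, Appendices~B and~C]{WT}. Their derivation uses the estimator only through the independence of the samples and the four properties in Lemma~\ref{lem:est}, with the two second moments bounded by
\[
(d+4)L_0^2\qquad\text{and}\qquad2(d+1)\norm{\grad h(x)}^2+2(d+2)\beta^2L_1^2 .
\]
The dimension enters their bounds only through these expressions. By Lemma~\ref{lem:est}, the oblique estimator satisfies all of these requirements when $d$ is replaced by $\bar d$.
\end{proof}

Thus the $O(\sqrt T)$ regret and the leading $O(d/(Nt))$ offline rate are preserved. Neither bound deteriorates as $\lambda$ decreases.

\section{Differential Privacy Guarantees}\label{sec:privacy}

\subsection{Single-Round Privacy}

We begin with the limit form and then pass to finite differences. The lemmas of this subsection are proved in Appendix~\ref{app:privacy}.

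The density $k$ is unimodal, $k(0)\le1$, and $\ln k$ is $4$-Lipschitz. Since rescaling $S$ translates $Z$, the gain has the following property.
\begin{enumerate}[label=\textup{(G)}]
\item If two real numbers $r,r'$ both vanish or satisfy $r'/r\in[e^{-s},e^s]$, then $Sr$ and $Sr'$ are $(4s,0)$-indistinguishable, and their total variation distance is at most $s$.
\end{enumerate}
For $y\in\R^d$ and $v\in\Sphere^{d-1}$, define
\begin{equation}\label{eq:E}
\Ecal(y,v)=5\chi+20\ln\Big(1+\frac{\sqrt d}{5}\,|\inner yv|\Big).
\end{equation}

\begin{lemma}\label{lem:limit}
Let nonzero vectors $g,g'$ satisfy \eqref{eq:close}. Conditionally on $v$, the vectors $Y_g$ and $Y_{g'}$ are $(\Ecal(n-n',v),0)$-indistinguishable.
\end{lemma}

The quantity $\sqrt d\,\inner{n-n'}v$ is typically $O(\chi)$, which is why the dimension disappears. For finite differences, we first need to turn closeness of gradients into closeness of increments. The next lemma is a relative counterpart of the slope estimates of Daniilidis and Drusvyatskiy~\cite{slope}, under a hypothesis on the full gradient.

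\begin{lemma}\label{lem:comp}
Let $f,f'$ be $\chi$-close and $\Delta=f'-f$. For all $y,y_0\in\R^d$,
\[
|\Delta(y)-\Delta(y_0)|\le2\chi\big[f(y)-f(y_0)+2\norm{\grad f(y_0)}\norm{y-y_0}\big].
\]
\end{lemma}

Combining this estimate with the Brunn--Minkowski inequality gives a pure guarantee. Put
\begin{equation}\label{eq:epure}
\epure=C\ln(1+d\chi)\,\ln^2\!\Big(e+\frac1{d\chi}\Big).
\end{equation}

\begin{lemma}\label{lem:pure}
Let $f,f'$ be $\chi$-close and $\norm{\xi_0}\le1/2$. Then $S\cdot(f(\xi)-f(\xi_0))$ and $S\cdot(f'(\xi)-f'(\xi_0))$ are $(\epure,0)$-indistinguishable.
\end{lemma}

A dimension-free guarantee requires more. However small $\lambda$ is, the gradient of a convex function may grow by a large factor over a distance $\lambda\beta$ throughout the query region, as it does for a steep exponential. So $G_f(x)$ is not uniformly close to a directional-derivative estimator. We use a dichotomy instead. Where the two gradients point in noticeably different directions, convexity and closeness make such growth unlikely. Where they are almost parallel, the gain alone protects the update.

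\begin{lemma}\label{lem:transfer}
Let $f,f'$ be $\chi$-close, $\beta,\lambda>0$, and
\begin{equation}\label{eq:gamma}
\gamma=C(d^3\lambda)^{1/8}.
\end{equation}
There are random vectors $\widetilde G(x),\widetilde G'(x)$, which are Borel functions of $x$ and the samples, such that for every $x$:
\begin{enumerate}
\item their laws are within total variation distance $\gamma$ of those of $G_f(x)$ and $G_{f'}(x)$, respectively;
\item conditionally on $(z,v)$, they are $(\Ecal(y(z),v),0)$-indistinguishable, where $y(z)$ depends only on $z$ and $\norm{y(z)}\le\chi$.
\end{enumerate}
\end{lemma}

We can now state the single-round guarantee.

\begin{theorem}\label{thm:single}
Let $f,f'$ be $\chi$-close with $\chi\in(0,1]$, and let $x\in\R^d$ and $\beta,\lambda>0$ be arbitrary.
\begin{enumerate}
\item $G_f(x)$ and $G_{f'}(x)$ are $(\epure,0)$-indistinguishable.
\item For every $\dhat\in(0,1)$, they are $(\estep,\ \dhat+(1+e^{\estep})\gamma)$-indistinguishable, where
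\begin{equation}\label{eq:estep}
\estep=5\chi+20\ln\Big(1+\frac\chi5\sqrt{\min\{d,\,2\ln(2/\dhat)\}}\Big).
\end{equation}
\item For any $g,g'$ satisfying \eqref{eq:close}, the limit forms $Y_g,Y_{g'}$ are $(\estep,\dhat)$-indistinguishable. This includes $\dhat=0$, for which the minimum in \eqref{eq:estep} is $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), condition on $(z,v,\varrho)$. Composition with $y\mapsto z+\lambda\beta(\varrho v+2y)$ preserves $\chi$-closeness. This map sends $\xi_0=-\varrho v/2$ to $z$ and sends $\xi$ to $z+\lambda\beta u$. Lemma~\ref{lem:pure} and post-processing give the claim conditionally, and mixing removes the conditioning.

For (ii), \eqref{eq:W} shows that $\Prob(\Ecal(y,v)>\estep)\le\dhat$ whenever $\norm y\le\chi$. Since $v$ is independent of $z$, the vectors $\widetilde G(x),\widetilde G'(x)$ are $(\estep,\dhat)$-indistinguishable. Lemma~\ref{lem:transfer}(i) then gives the claim. Part (iii) follows from the same tail bound and Lemma~\ref{lem:limit}, the case $g=g'=0$ being trivial.
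\end{proof}

\subsection{Privacy for the Online Setting}

\begin{theorem}\label{thm:online}
Under Assumption~\ref{as:rel} and online adjacency, the trajectory $\Pi_T$ of Algorithm~1 is $(\epure,0)$-differentially private. It is also $(\estep,\ \dhat+(1+e^{\estep})\gamma)$-differentially private for every $\dhat\in(0,1)$. Both statements hold for all $T$, $N$, $\{\eta_t\}$ and $\{\beta_t\}$.
\end{theorem}

\begin{proof}
Let the instances differ at $(i_0,t_0)$. The states up to time $t_0$ have the same law under both. Given these states, the rest of the trajectory is obtained from $g_{i_0}(t_0)$ by a randomized map that is the same for both instances. Apply Theorem~\ref{thm:single} at $x=x_{i_0}(t_0)$, followed by post-processing and mixing.
\end{proof}

\subsection{Privacy for the Offline Setting}

Offline, every round is affected. We compose moments of the likelihood ratio, as in concentrated differential privacy \cite{bun16}.

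\begin{theorem}\label{thm:offline}
Under Assumption~\ref{as:rel} and offline adjacency, the trajectory $\Pi_T$ of Algorithm~1 is $(T\epure,0)$-differentially private. For every $\dhat\in(0,1)$, it is also $(\eoff,\ \dhat+(1+e^{\eoff})T\gamma)$-differentially private, where
\begin{equation}\label{eq:eoff}
\eoff=81\,T\chi^2+9\chi\sqrt{2T\ln(1/\dhat)}.
\end{equation}
For the limit-form algorithm, the second statement holds with $\gamma=0$.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:single}(i) by composition. For the second, replace the estimator of agent $i_0$ in each round by $\widetilde G$ under the first instance and by $\widetilde G'$ under the second. By Lemma~\ref{lem:transfer}(i), each trajectory law changes by at most $T\gamma$ in total variation.

Fix $s>0$. If $p,p'$ are densities of $(\epsilon,0)$-indistinguishable laws, then $p/p'$ lies in $[e^{-\epsilon},e^\epsilon]$ and has mean one under $p'$. Bounding $r\mapsto r^{1+s}$ by its chord on this interval gives
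\[
\int p^{1+s}(p')^{-s}\le\frac{\cosh((s+\frac12)\epsilon)}{\cosh(\epsilon/2)}\le\cosh\big((s+\tfrac12)\epsilon\big).
\]
For $\norm y\le\chi$, the variable $\Ecal(y,v)$ is stochastically dominated by $\chi(5+4|W|)$. By \eqref{eq:W} and Minkowski's inequality, its moment of order $2j$ is at most $(9\chi)^{2j}(2j-1)!!$. The integrand above is jointly convex in $(p,p')$. Hence, for every $x$, the densities $\widetilde p,\widetilde p\,'$ of $\widetilde G(x),\widetilde G'(x)$ with respect to a common dominating measure satisfy
\[
\int\widetilde p^{\,1+s}(\widetilde p\,')^{-s}\le\E\cosh\big((s+\tfrac12)\Ecal(y(z),v)\big)\le\exp\big(\tfrac{81}2\chi^2(s+\tfrac12)^2\big).
\]

Given the past, the next states are an invertible affine image of $N$ independent estimates, and only the law of estimate $i_0$ depends on the instance. Let $\Lambda$ be the likelihood ratio of the two modified trajectories, and put $B=\frac{81}2T\chi^2$. Conditioning round by round under the first instance yields $\E[\Lambda^s]\le\exp(B(s+\frac12)^2)$. Set $r=(\ln(1/\dhat)/B)^{1/2}$ and $s=\frac12+r$, so that $\eoff=2B(1+r)$. Markov's inequality gives
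\[
\Prob(\ln\Lambda>\eoff)\le\exp\big(B(1+r)^2-B(1+2r)(1+r)\big)\le e^{-Br^2}=\dhat .
\]
The same holds with the instances interchanged, so the modified trajectories are $(\eoff,\dhat)$-indistinguishable. Undoing the modification adds at most $(1+e^{\eoff})T\gamma$. For the limit form, Lemma~\ref{lem:limit} applies directly and no modification is needed.
\end{proof}

\begin{remark}\label{rem:lambda}
Taking $\lambda=c\,d^{-3}(\dhat e^{-\eoff}/T)^8$ makes the additive parameter in Theorem~\ref{thm:offline} at most $2\dhat$. Online, $\lambda=c\,d^{-3}(\dhat e^{-\estep})^8$ does the same. These choices do not depend on the objectives and do not affect Theorem~\ref{thm:conv}. As in \cite{WT}, function evaluations are exact; in floating-point arithmetic such steps would require extended precision. The pure guarantees place no condition on $\lambda$.

For a numerical comparison, let $d=10^4$ and $\chi=10^{-3}$. Then \eqref{eq:WT} exceeds $5$ and gives no protection even for one round. With $\dhat=10^{-6}$, our bounds give $\estep<0.03$ online, and $\eoff<1$ for $400$ offline rounds.
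\end{remark}

\subsection{Optimality}

The following lower bounds, proved in Appendix~\ref{app:lower}, apply to every sampling law allowed by Definition~\ref{def:linear}. They use only linear objectives at the affected agent, so they cover limit forms as well.

\begin{theorem}\label{thm:lower}
Run \eqref{eq:alg} with any linear two-point estimator of variance factor $\nu$. Suppose that $\Pi_T$ is $(\epsilon,\delta)$-differentially private for all adjacent instances whose differing objectives are linear and $\chi$-close, where $\chi\in(0,1]$.
\begin{enumerate}
\item In the online setting, for every integer $j\in[d]$ with $\delta\le\chi^2e^{-22j}/(64\nu)$,
\[
\epsilon\ge\ln\Big(1+\frac\chi{15}\sqrt{j/\nu}\Big).
\]
\item In the offline setting, if $\delta<1$, then
\[
\ln\cosh(\epsilon/2)\ge\frac{T\chi^2}{28\nu}+\ln(1-\delta).
\]
\end{enumerate}
\end{theorem}

Fix $\nu\ge50$, so that the oblique estimator is included. If $\delta\le\chi^3/(64\nu e^{22})^{3/2}$, then $j=\min\{d,\,1+\lfloor\ln(1/\delta)/66\rfloor\}$ is admissible in (i). Together with Theorem~\ref{thm:online} and Remark~\ref{rem:lambda}, this shows that for every such $\delta>0$, the best online privacy level in the class is
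\[
\epsilon=\Theta\Big(\ln\big(1+\chi\sqrt{\min\{d,\ln(1/\delta)\}}\big)\Big),
\]
with constants depending only on $\nu$. At $\delta=0$, the limit form attains this order. The finite-difference bound \eqref{eq:epure} attains it when $\chi\ge d^{-1/3}$, but not for all $\chi$.

Since $\ln\cosh(\epsilon/2)\le\min\{\epsilon^2/8,\epsilon/2\}$, part (ii) gives $\epsilon=\Omega(\chi\sqrt T+T\chi^2)$ whenever $\delta\le1-e^{-T\chi^2/(56\nu)}$. This matches \eqref{eq:eoff} up to a factor of order $\sqrt{\ln(1/\delta)}$. In particular, at fixed $\epsilon$ and $\delta<1$, no estimator in the class remains private beyond $O(1/\chi^2)$ offline rounds.

\section{Conclusion}

We have shown that a linear two-point estimator can give pure differential privacy, as well as dimension-free approximate privacy, when adjacent objectives have relatively close gradients. The guarantees hold for the finite-difference algorithm, preserve the known optimization rates, and are optimal or nearly optimal within this class of estimators.

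Some questions remain open. For $\delta=0$ and a positive difference step, our upper bound depends on $d\chi$, whereas the lower bound depends on $\sqrt d\,\chi$. The variance factor and the exponent in \eqref{eq:gamma} have not been optimized. Finally, we retain Assumption~\ref{as:rel}, which forces adjacent local objectives to share their minimizers. Some restriction is necessary by \cite{gupta}, and it would be useful to know how far this one can be weakened.

\appendices

\section{Proofs of Proposition~\ref{prop:obs} and Lemma~\ref{lem:est}}\label{app:design}

\subsection*{Proof of Proposition~\ref{prop:obs}}

\noindent\emph{(i)} Let $\phi(t)$ be a positive multiple of $\sqrt{1+t^2}-1$ in the Lipschitz case, and of $t^2$ in the strongly convex case. Put
\[
f(x)=\sum_{j=1}^d\phi(x_j),\qquad f'(x)=f(x)+\chi\,\phi(x_1^+),\qquad x_1^+=\max\{x_1,0\}.
\]
Then $\norm{\grad f'-\grad f}=\chi\dot\phi(x_1^+)$ and $\norm{\grad f'+\grad f}\ge2\dot\phi(x_1^+)$, so the functions are $\chi$-close. At $x=0$, the estimator \eqref{eq:ball} vanishes for the even function $f$. For $f'$, it is nonzero whenever $u_1\ne0$.

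\smallskip\noindent\emph{(ii)} Unit vectors $g,g'$ at angle $\varphi=2\arctan(\chi/2)$ satisfy \eqref{eq:close}. The event $\{y:\inner y{g'}<0\}$ has probability zero under $g'$, and probability $\Prob(\inner ug\inner u{g'}<0)$ under $g$. The average of the latter over rotations of the pair is $\varphi/\pi$.

\smallskip\noindent\emph{(iii)} Take $g\ne0$ and $g'=g/\Gamma$. The event $\{y:\norm y^2>\inner{g'}y\}$ has probability zero under $g'$. Under $g$, it has probability $\Prob(\norm u^2>1/\Gamma)=1-\Gamma^{-d/2}\ge1-e^{-d\chi/2}$.

\subsection*{Proof of Lemma~\ref{lem:est}}

Since $e^{2t}\le(1-t)^{-2}\le1$ for $t<0$, we have $\E[e^Z]\ge8/15$ and $\E[e^{2Z}]\le4/5$. Hence $\E[S^2]\le5$. Also $\E[\varrho^{-2}]=2$, so for every fixed $g$,
\begin{equation}\label{eq:second}
\E\big[\varrho^{-2}\inner gu^2\big]=\Big(\frac1d+\frac8{d+2}\Big)\norm g^2\le\frac9d\norm g^2 .
\end{equation}

The divergence theorem gives $\frac ds\E[h(y+sv)v]=\E[\grad h(y+s\widetilde w)]$ for $s>0$. Apply it conditionally on $(w,\xi,\varrho)$, with $y=z+2\lambda\beta\xi$ and $s=\lambda\beta\varrho$. Since $\E[v]=0$ and $\E[S]=1$, this proves (i).

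Averaging translates of $h$ preserves convexity and the Lipschitz constants of $h$ and $\grad h$. The two approximation bounds follow from $\E\norm{w+2\lambda\xi+\lambda\varrho\widetilde w}\le\frac d{d+1}+3\lambda\le1$. It remains to bound $\E\norm{G_h(x)}^2\le5d^2\,\E[\varrho^{-2}D_h^2]$.

If $h$ is $L_0$-Lipschitz, then $D_h^2\le\int_0^1\inner{\grad h(z+s\lambda\beta u)}u^2\,\ud s$, and the integrand lies in $[0,9L_0^2]$. For fixed $u$, the laws of $z+s\lambda\beta u$ and $z$ are within total variation distance $\frac32\lambda\sqrt d$ by \eqref{eq:line}. Thus \eqref{eq:second} gives
\[
\E[\varrho^{-2}D_h^2]\le\frac{9L_0^2}d+2\cdot9L_0^2\cdot\frac32\lambda\sqrt d\le\frac{10L_0^2}d .
\]
If $\grad h$ is $L_1$-Lipschitz, then $|D_h-\inner{\grad h(z)}u|\le\frac92\lambda\beta L_1$ and $\norm{\grad h(z)}\le\norm{\grad h(x)}+\beta L_1$. By Minkowski's inequality and \eqref{eq:second},
\[
\E[\varrho^{-2}D_h^2]^{1/2}\le\frac3{\sqrt d}\big(\norm{\grad h(x)}+\beta L_1\big)+\frac{9}{\sqrt2}\lambda\beta L_1\le\sqrt{\frac{10}d}\,\big(\norm{\grad h(x)}+\beta L_1\big).
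\]
These two estimates complete (iii) and (iv).

\section{Proofs of the Lemmas in Section~\ref{sec:privacy}}\label{app:privacy}

\subsection*{Proof of Lemma~\ref{lem:limit}}

Write
\[
Y_g=2\sqrt d\;\big(S\norm g\big)\Big(\frac{\sqrt d}2\inner nv+X\Big)v,\qquad X=\frac{\sqrt d\,\inner n\xi}{\varrho}.
\]
Given $v$, the two factors in parentheses are independent, and the law of $X$ does not depend on $n$. By (G) and \eqref{eq:conseq}, the first factor contributes at most $4\ln\Gamma\le5\chi$ to the privacy parameter.

For the second factor, $\sqrt d\,\inner n\xi$ has density $p_0(t)=p_0(0)(1-t^2/d)_+^{(d-1)/2}$. Hence $X$ has the positive even density $q(t)=4\int_0^1r^4p_0(rt)\,\ud r$. For $t>0$, we have $q(t)=4t^{-5}\int_0^ts^4p_0(s)\,\ud s$, and therefore $t\dot q(t)=4p_0(t)-5q(t)$. Monotonicity of $p_0$ gives $\frac45p_0(t)\le q(t)\le\frac45p_0(0)$. Consequently,
\[
0\le-\frac{t\dot q(t)}{q(t)}\le5\Big(1-\frac{p_0(t)}{p_0(0)}\Big)\le5\Big(1-(1-t^2/d)_+^{d/2}\Big)\le5\min\{1,t^2/2\},
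\]
where the last step is Bernoulli's inequality. It follows that $|\dot q(t)|/q(t)\le10/(\sqrt2+|t|)$ for all $t\ne0$. The integral of this bound over any interval of length $s$ is at most $20\ln(1+s/(2\sqrt2))$. Taking $s=\frac{\sqrt d}2|\inner{n-n'}v|$ and adding the two contributions proves the lemma.

\subsection*{Proof of Lemma~\ref{lem:comp}}

Put $\kappa=2\chi$, so that $\norm{\grad\Delta}\le\kappa\norm{\grad f}$ by \eqref{eq:conseq}. Fix a sign and a number $A>2\kappa\norm{\grad f(y_0)}$. Let $\hat y$ minimize
\[
\Phi=\kappa f\pm\Delta+A\norm{\,\cdot-y_0}
\]
over a closed ball that is centered at $y_0$ and contains $y$. Suppose that $\hat y\ne y_0$, and let $n=(\hat y-y_0)/\norm{\hat y-y_0}$. The optimality condition gives $\kappa\grad f(\hat y)+\hat An=\mp\grad\Delta(\hat y)$ for some $\hat A\ge A$, where $\hat A-A$ is the multiplier of the ball constraint. Taking squared norms yields $2\kappa\hat A\inner{\grad f(\hat y)}n+\hat A^2\le0$. By monotonicity of $\grad f$,
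\[
\hat A\le-2\kappa\inner{\grad f(\hat y)}n\le-2\kappa\inner{\grad f(y_0)}n\le2\kappa\norm{\grad f(y_0)}<A,
\]
a contradiction. Thus $\Phi(y)\ge\Phi(y_0)$ for both signs. Letting $A\downarrow2\kappa\norm{\grad f(y_0)}$ finishes the proof.

\subsection*{Proof of Lemma~\ref{lem:pure}}

Write $D=f(\xi)-f(\xi_0)$. Let $\hat\xi$ minimize $f$ over $\overline B(\xi_0,\frac12)\subseteq\Ball^d$, and put $M=f(\xi_0)-f(\hat\xi)$. Primed quantities are defined in the same way from $f'$.

\smallskip\noindent\textbf{Step I: Comparing the increments.} If $\grad f(\hat\xi)\ne0$, then $\hat\xi$ is on the boundary of $\overline B(\xi_0,\frac12)$ and the gradient is a positive multiple of $\xi_0-\hat\xi$. Convexity therefore gives $\norm{\grad f(\hat\xi)}\le2M$ in all cases. Lemma~\ref{lem:comp} with $y_0=\hat\xi$ yields
\[
|\Delta(\xi_0)-\Delta(\hat\xi)|\le6\chi M,\qquad|\Delta(\xi)-\Delta(\hat\xi)|\le2\chi(D+9M).
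\]
Consequently,
\begin{equation}\label{eq:DD}
|D'-D|\le2\chi(D+12M),\qquad
M'\le f'(\xi_0)-f'(\hat\xi)+\norm{\grad f'(\hat\xi)}\norm{\hat\xi-\hat\xi'}\le7M+6M=13M.
\end{equation}
The same bounds hold with $f$ and $f'$ interchanged. If $M=0$, then $M'=0$, and $D,D'$ are nonnegative and within a factor $1+2\chi$ of each other. Property (G) then gives the parameter $8\chi$, which suffices. From now on, let $M,M'>0$ and set
\[
\tau=\frac M{4d},\qquad\alpha=100\,d\chi,\qquad U=\max\{|D|,\tau\}.
\]
By \eqref{eq:DD}, we have $|D'-D|\le\alpha U$.

\smallskip\noindent\textbf{Step II: Anti-concentration.} For $t\ge-M$, the sets $\{\xi\in\Ball^d:D\le t\}$ are nonempty, compact and convex. The Brunn--Minkowski inequality states that $\mathrm{vol}^{1/d}$ is concave under Minkowski combinations of such sets \cite{gardner}. Since $f$ is convex, $\rho(t)=\Prob(D\le t)^{1/d}$ is therefore concave on $[-M,\infty)$. It is positive for $t>-M$, and $\rho(t)/(t+M)$ is nonincreasing. Hence
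\[
\Big(\frac{\rho(\tau)}{\rho(-2\tau)}\Big)^{d-1}\le\Big(1+\frac3{4d-2}\Big)^{d-1}<3 .
\]
Put $m=\Prob(-2\tau<D\le-\tau)$. On $[-\tau,\tau]$, the variable $D$ has a density, and by concavity this density satisfies
\begin{equation}\label{eq:anti}
d\rho(t)^{d-1}\dot\rho(t)\le3d\rho(-2\tau)^{d-1}\,\frac{\rho(-\tau)-\rho(-2\tau)}\tau\le\frac{3m}\tau .
\end{equation}
In particular, $D\ne0$ almost surely, and likewise $D'\ne0$.

\smallskip\noindent\textbf{Step III: The output density.} Fix a sign and a real number $t$. The density of $(\operatorname{sign}(SD),\ln|SD|)$ at this point is
\[
\Ical=\E[\varpi(D)H(|D|)],\qquad H(r)=k(t-\ln(c_0r)),
\]
where $\varpi(D)\in\{\frac18,\frac78\}$ depends only on the sign of $D$. The density $\Ical'$ has the same expression with $D'$ in place of $D$. By symmetry, it suffices to prove $\Ical\le e^{\epure}\Ical'$.

The formula for $k$ shows that $k(t_1+s)\le(1+s)^2k(t_1)$ for all $t_1\in\R$ and $s\ge0$. Thus $H$ is unimodal and, for $0<r_1\le r_2$,
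\begin{equation}\label{eq:H}
\Big(\frac{r_1}{r_2}\Big)^4\le\frac{H(r_1)}{H(r_2)}\le\Big(1+\ln\frac{r_2}{r_1}\Big)^2\le\Big(\frac{r_2}{r_1}\Big)^4 .
\end{equation}
Restricting expectations to $\{-2\tau<D\le-\tau\}$ gives
\begin{equation}\label{eq:mH}
mH(\tau)\le128\,\Ical,\qquad mH(\tau)\le16\,\E[H(U)].
\end{equation}
For $0<s\le1$, \eqref{eq:anti} and \eqref{eq:H} give
\begin{equation}\label{eq:small}
\E\big[H(|D|);|D|\le s\tau\big]\le6mH(\tau)\int_0^s\ln^2(e/r)\,\ud r\le30\,mH(\tau)\,s\ln^2(e/s).
\end{equation}

\smallskip\noindent\textbf{Step IV: Small $\alpha$.} Suppose that $\alpha\le\frac12$. We bound $\Ical-\Ical'$ on three events, noting that $D$ and $D'$ have the same sign when $|D|>2\alpha\tau$.

On $\{|D|\le2\alpha\tau\}$, the contribution is at most $C\alpha\ln^2(e/\alpha)\,\Ical$, by \eqref{eq:small} and \eqref{eq:mH}.

On $\{|D|>\tau\}$, we have $H(|D'|)\ge(1-\alpha)^4H(|D|)$ by \eqref{eq:H}, so the contribution is at most $4\alpha\Ical$.

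On $\{2\alpha\tau<|D|\le\tau\}$, we have $|H(|D|)-H(|D'|)|\le\int_{|D|-\alpha\tau}^{|D|+\alpha\tau}|\dot H|$. By \eqref{eq:anti}, Fubini's theorem and unimodality, the contribution is at most
\[
\frac{6m}\tau\cdot2\alpha\tau\int_{\alpha\tau}^{2\tau}|\dot H|\le24\,m\alpha\max_{[\alpha\tau,2\tau]}H\le384\,\alpha\ln^2(e/\alpha)\,mH(\tau).
\]

Using \eqref{eq:mH} once more, we obtain $\Ical-\Ical'\le C\alpha\ln^2(e/\alpha)\,\Ical$. Hence there is an absolute constant $\alpha_0>0$ such that $\ln(\Ical/\Ical')\le C\alpha\ln^2(e/\alpha)$ for $\alpha\le\alpha_0$.

\smallskip\noindent\textbf{Step V: Large $\alpha$.} By \eqref{eq:small} with $s=1$, \eqref{eq:anti} and \eqref{eq:mH},
\[
\Ical\le\E[H(U)]+30\,mH(\tau)\le481\,\E[H(U)],\qquad
\E[H(U)]\le8\Ical+6mH(\tau)\le776\,\Ical .
\]
The same holds for the primed quantities. By \eqref{eq:DD} and its symmetric version, $U$ and $U'$ are within a factor $13+\alpha$ of each other. Thus \eqref{eq:H} gives $\Ical\le C(13+\alpha)^4\Ical'$. For $\alpha>\alpha_0$, this implies $\ln(\Ical/\Ical')\le C\ln(1+d\chi)$. Together with Step~IV, this proves the lemma.

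\subsection*{Proof of Lemma~\ref{lem:transfer}}

Replacing each $h\in\{f,f'\}$ by $y\mapsto h(x+\beta y)/\beta$, we may assume that $x=0$ and $\beta=1$, so that $z\sim\Unif(\Ball^d)$. Put $a=(d^3\lambda)^{1/8}$ and
\[
\theta=\frac{a^2}{\sqrt d},\qquad\ell=\frac{a^3}d,\qquad t_*=\frac{a^5}{36d^2},\qquad K=\frac{468\,d^{3/2}}{a^3}.
\]
Let $n_h=\grad h/\norm{\grad h}$, with $n_h=0$ at stationary points, and let $y(z)=n_f(z)-n_{f'}(z)$. By \eqref{eq:conseq}, $\norm{y(z)}\le\chi$.

\smallskip\noindent\textbf{Step I: Construction.} If $\norm{y(z)}>\theta$, put $\widetilde D_h=\inner{\grad h(z)}u$ for both functions $h$. Otherwise, put $\widetilde D_f=D_f$, and let $\widetilde D_{f'}$ be the point nearest to $D_{f'}$ in the closed interval with endpoints $D_f/\Gamma$ and $\Gamma D_f$. Define $\widetilde G,\widetilde G'$ by \eqref{eq:est} with $\widetilde D_f,\widetilde D_{f'}$ in place of $D_f,D_{f'}$. Part (ii) follows from Lemma~\ref{lem:limit} in the first case, and from (G) and $4\ln\Gamma\le5\chi$ in the second.

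For part (i), we may assume that $a\le1/12$, since otherwise $\gamma\ge1$ for $C\ge12$. All implied constants below are absolute. We will construct an event that depends only on $(z,u)$ and has probability $1-O(a)$, on which
\begin{equation}\label{eq:goal}
D_h=e^{O(a)}\widetilde D_h\qquad\text{for }h\in\{f,f'\}.
\end{equation}
Conditioning on all samples except $S$ and applying (G) then proves (i).

\smallskip\noindent\textbf{Step II: Flatness of sublevel sets.} For an independent $\zeta\sim\Unif(\Ball^d)$, define
\[
\omega_h(y_0)=\Prob\big(\inner{\grad h(y_0)}\zeta<0,\ h(y_0+\ell\zeta)\ge h(y_0)\big).
\]
For fixed $\zeta$, this event requires the derivative in direction $\zeta$ to be negative at $y_0$ and nonnegative at $y_0+\ell\zeta$. By convexity, such points $y_0$ occupy length at most $\ell$ on each line parallel to $\zeta$. Thus \eqref{eq:line} gives
\begin{equation}\label{eq:omega}
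\E[\omega_h(z)]\le\ell\sqrt d/2=a\theta/2.
\end{equation}

Now suppose that $\grad h(y_0)\ne0$ and $h(y_1)\ge h(y_0)$. Then $y_1$ is not a minimizer, so $\grad h(y_1)\neq0$. If $\inner{n_h(y_1)}\zeta\ge\norm{y_1-y_0}/\ell$, convexity gives $h(y_0+\ell\zeta)\ge h(y_1)\ge h(y_0)$. The wedge $\{\inner{n_h(y_0)}\zeta<0\le\inner{n_h(y_1)}\zeta\}$ has probability equal to the angle between the two normals divided by $2\pi$. Removing a slab of width $\norm{y_1-y_0}/\ell$ from the wedge and using \eqref{eq:line}, we obtain
\begin{equation}\label{eq:normal}
\norm{n_h(y_1)-n_h(y_0)}\le2\pi\,\omega_h(y_0)+\pi\sqrt d\,\norm{y_1-y_0}/\ell .
\end{equation}

\smallskip\noindent\textbf{Step III: The good event.} Let $\psi_h(t)=\inner{\grad h(z+tu)}u$, which is nondecreasing in $t$. Call $(z,u)$ \emph{exceptional} for $h$ if
\begin{equation}\label{eq:exc}
\psi_h(0)\ne0,\qquad\max_{|t|\le t_*}|\psi_h(t)|\le K|\psi_h(0)|,\qquad\psi_h(\lambda)>\psi_h(0)+a|\psi_h(0)| .
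\end{equation}
The good event is that the following conditions hold for both $h=f$ and $h=f'$.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item $\omega_h(z)\le\theta/30$ and $\omega_h(z+\lambda u)\le\theta/30$.
\item The sign of $\psi_h$, with values in $\{-1,0,1\}$, is constant on $[0,\lambda]$.
\item Either $\grad h(z)=0$ or $|\inner{n_h(z)}u|\ge a/\sqrt d$.
\item $(z,u)$ is not exceptional for $h$.
\end{enumerate}
By \eqref{eq:omega}, Markov's inequality and the shift bound after \eqref{eq:line}, (E1) fails with probability at most $30a+\frac32\lambda\sqrt d$. The sign of a monotone function jumps at most twice, so (E2) fails with probability at most $3\lambda\sqrt d$ by \eqref{eq:line}. Given $(z,v,\varrho)$, failure of (E3) confines $\xi$ to a slab of width $a/\sqrt d$, which has probability at most $a/2$. Each of these bounds is $O(a)$.

For (E4), fix $u\ne0$ and a line $z_0+\R u$, and put $\psi(t)=\inner{\grad h(z_0+tu)}u$. Consider parameters $t_1<\dots<t_J$ of exceptional points that lie in one interval of length $t_*$ and are at least $\lambda$ apart. By \eqref{eq:exc}, the nonzero numbers $|\psi(t_i)|$ are within a factor $K$ of each other, and $\psi(t_{i+1})>\psi(t_i)+a|\psi(t_i)|$. So their magnitudes decrease by a factor at least $1+a$ at each step while $\psi$ stays negative, and increase by such a factor once it is positive. Therefore
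\[
J\le2+\frac{2\ln K}{\ln(1+a)}=O(a^{-1}\ln K).
\]
The $\lambda$-neighborhoods of a maximal such family cover all exceptional parameters in the interval. They correspond to Euclidean length $O(\lambda\norm ua^{-1}\ln K)$. A chord of $\Ball^d$ is covered by at most $2/(t_*\norm u)+1$ such intervals. By \eqref{eq:line}, (E4) fails with probability
\[
O\Big(\frac{\sqrt d\,\lambda\ln K}{a\,t_*}\Big)=O\Big(\frac{a^2\ln K}{\sqrt d}\Big)=O(a).
\]

It remains to verify \eqref{eq:goal} on the good event. If $\grad f(z)=0$, then $\grad f'(z)=0$, and (E2) makes all four quantities in \eqref{eq:goal} zero. We therefore assume that both gradients are nonzero.

\smallskip\noindent\textbf{Step IV: The case $\norm{y(z)}\le\theta$.} By (E2) and (E3), each $h$ is strictly monotone on the segment $[z,z+\lambda u]$ and has no stationary point there. Let $y_0$ be the endpoint at which $h$ is smaller. For every $y_1$ on the segment, \eqref{eq:normal} and (E1) give
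\[
\norm{n_h(y_1)-n_h(y_0)}\le\frac{\pi\theta}{15}+\frac{3\pi\sqrt d\,\lambda}\ell=\Big(\frac\pi{15}+\frac{3\pi a^3}d\Big)\theta\le\frac\theta2 .
\]
Hence $\norm{n_h(y_1)-n_h(z)}\le\theta$ and $\norm{n_h(y_1)-n_f(z)}\le2\theta$. By (E3),
\[
|\inner{n_h(y_1)}u-\inner{n_f(z)}u|\le6\theta\le6a\,|\inner{n_f(z)}u| .
\]
Since $D_h=\int_0^1\inner{\grad h(z+s\lambda u)}u\,\ud s$, it follows that
\[
D_h=e^{O(a)}\inner{n_f(z)}u\int_0^1\norm{\grad h(z+s\lambda u)}\,\ud s .
\]
By \eqref{eq:conseq}, the integrals for $f$ and $f'$ are within a factor $\Gamma$ of each other. This proves \eqref{eq:goal}.

\smallskip\noindent\textbf{Step V: The case $\norm{y(z)}>\theta$.} Let $\{h,\bar h\}=\{f,f'\}$, and consider the closed convex set
\[
\mathcal C=\{\zeta\in\R^d:\ h(z+\ell\zeta)-h(z)\le12\,\ell\norm{\grad h(z)}\}.
\]
It contains every $\zeta\in\Ball^d$ with $h(z+\ell\zeta)<h(z)$. It also contains every $\zeta\in\Ball^d$ with $\bar h(z+\ell\zeta)<\bar h(z)$, because Lemma~\ref{lem:comp} and \eqref{eq:conseq} then give
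\[
h(z+\ell\zeta)-h(z)\le(1+2\chi)\big(\bar h(z+\ell\zeta)-\bar h(z)\big)+4\chi\ell\norm{\grad\bar h(z)}\le12\,\ell\norm{\grad h(z)} .
\]
The union of the half-spaces $\{\inner{n_f(z)}\zeta<0\}$ and $\{\inner{n_{f'}(z)}\zeta<0\}$ has probability at least $\frac12+\frac\theta{2\pi}$ under $\Unif(\Ball^d)$. By (E1), $\mathcal C$ therefore has probability at least
\[
\frac12+\frac\theta{2\pi}-\frac\theta{15}>\frac12+\frac\theta{12}.
\]
If $\mathcal C$ missed a point of norm at most $\theta/(6\sqrt d)$, a separating hyperplane and \eqref{eq:line} would bound its probability by $\frac12+\frac\theta{12}$. So $\mathcal C$ contains all such points.

Since $\theta\ell/(6\sqrt d)=6t_*\le\ell$, we conclude that
\[
-\ell\norm{\grad h(z)}\le h(y_1)-h(z)\le12\,\ell\norm{\grad h(z)}\qquad\text{for all }y_1\in\overline B(z,6t_*),
\]
where the lower bound comes from convexity. The convex function $t\mapsto h(z+tu)$ thus oscillates by at most $13\ell\norm{\grad h(z)}$ on $[-2t_*,2t_*]$. Together with (E3), this gives
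\[
\max_{|t|\le t_*}|\psi_h(t)|\le\frac{13\ell}{t_*}\norm{\grad h(z)}\le\frac{13\ell\sqrt d}{a\,t_*}\,|\psi_h(0)|=K|\psi_h(0)| .
\]
The first two conditions in \eqref{eq:exc} hold, so by (E4) the third fails. Hence
\[
\psi_h(0)\le D_h\le\psi_h(\lambda)\le\psi_h(0)+a|\psi_h(0)| .
\]
Since $\widetilde D_h=\psi_h(0)$ in this case, \eqref{eq:goal} follows, and the proof is complete.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The adversary recovers each estimate $g_{i_0}(t)$ from \eqref{eq:alg}. On $h=\inner g\cdot$, a linear two-point estimator can be written as $Y_g=\inner guv$ with $\norm v=1$, by absorbing $\norm{y_3}$ into $u$. In this appendix, $(u,v)$ denotes this general pair. Definition~\ref{def:linear} gives $\E[vu^\top]=I_d$, so $\E\inner uv=d$. It also gives $\E\norm u^2\le\nu d^2$.

Let $(g,g_\perp)$ be a uniformly random orthonormal pair, and put $g'=g+\chi g_\perp$. Then $g,g'$ satisfy \eqref{eq:close}. Rescaling both vectors does not affect indistinguishability, so the argument applies to any prescribed Lipschitz class. For $r\ge0$, define
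\[
\Psi(y)=\inner y{g_\perp}\,\mathsf 1\big\{\sqrt d\,|\inner y{g_\perp}|\ge r\norm y\big\},\qquad m_r=\E[W^2;|W|\ge r].
\]
With $A=\{\sqrt d\,|\inner v{g_\perp}|\ge r\}$, we have $\Psi(Y_g)=\inner gu\inner v{g_\perp}\mathsf 1_A$, and likewise for $g'$.

Write $\overline\E$ for expectation over both the estimator and the pair. For fixed $(u,v)$, rotational symmetry shows that $g_\perp\inner v{g_\perp}\mathsf 1_A$ has mean $m_rv/d$, and that $\inner{g_\perp}u^2\inner{g_\perp}v^2$ has mean at most $3\norm u^2/d^2$. Given also $g_\perp$, the variable $\inner gu$ has mean zero and second moment at most $\norm u^2/(d-1)$. Therefore
\begin{equation}\label{eq:avg}
\begin{gathered}
\overline\E[\Psi(Y_{g'})-\Psi(Y_g)]=\chi m_r,\qquad r\,\overline\E|\Psi(Y_g)|\le\sqrt{2\nu}\,m_r,\\
\overline\E[\Psi(Y_g)^2]\le2\nu,\qquad\overline\E[\Psi(Y_{g'})^2]\le5\nu .
\end{gathered}
\end{equation}
For a fixed pair, let $p,p'$ be densities of $Y_g,Y_{g'}$ with respect to a common dominating measure.

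\smallskip\noindent\emph{(i)} Pointwise,
\[
p'-p\le(e^\epsilon-1)p+(p'-e^\epsilon p)_+,\qquad p-p'\le(1-e^{-\epsilon})p+(p-e^\epsilon p')_+ .
\]
Each positive part has integral at most $\delta$, and they are bounded by $p'$ and $p$, respectively. Use the first inequality where $\Psi>0$ and the second where $\Psi<0$. The Cauchy--Schwarz inequality gives
\[
\int\Psi\,(p'-p)\le(e^\epsilon-1)\int|\Psi|\,p+\Big(\delta\int\Psi^2p'\Big)^{1/2}+\Big(\delta\int\Psi^2p\Big)^{1/2}.
\]
Averaging over the pair and applying \eqref{eq:avg}, we obtain, for $r>0$,
\begin{equation}\label{eq:lb}
\chi m_r\le(e^\epsilon-1)\sqrt{2\nu}\,\frac{m_r}r+4\sqrt{\nu\delta}.
\end{equation}

Take $r=\sqrt j/5$. Since $j\le d$, \eqref{eq:W} gives $\E[W^{2j}]\ge j!/3^j\ge(j/9)^j\ge2r^{2j}$ and $\E[W^{4j}]\le(2j)^{2j}$. By the Paley--Zygmund inequality, $\Prob(|W|\ge r)\ge\frac14\,18^{-2j}$. Hence $m_r\ge\frac1{100}18^{-2j}\ge e^{-11j}$. The condition on $\delta$ makes the last term of \eqref{eq:lb} at most $\chi m_r/2$. Thus
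\[
e^\epsilon-1\ge\frac{\chi r}{2\sqrt{2\nu}}\ge\frac\chi{15}\sqrt{j/\nu}.
\]

\smallskip\noindent\emph{(ii)} Take $r=0$. By \eqref{eq:avg}, some pair satisfies $\int\Psi^2(p+p')\le7\nu$. For this pair, unbiasedness gives $\int\Psi\,(p'-p)=\chi$. With $\rho=\int\sqrt{pp'}$, the Cauchy--Schwarz inequality yields
\[
\chi^2\le\int\big(\sqrt{p'}-\sqrt p\big)^2\int\Psi^2\big(\sqrt{p'}+\sqrt p\big)^2\le2(1-\rho)\cdot14\nu .
\]
Over $T$ offline rounds, the adversary recovers $T$ independent estimates, with product densities $p_T,p_T'$. Put $q=\min\{p_T,e^\epsilon p_T'\}$ and $q'=\min\{p_T',e^\epsilon p_T\}$. By privacy, each has integral at least $1-\delta$. They are also within a factor $e^\epsilon$ of each other pointwise. Hence
\[
e^{-T\chi^2/(28\nu)}\ge\rho^T=\int\sqrt{p_Tp_T'}\ge\int\sqrt{qq'}\ge\int\frac{q+q'}{2\cosh(\epsilon/2)}\ge\frac{1-\delta}{\cosh(\epsilon/2)} .
\]
Taking logarithms completes the proof.

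\end{document}
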